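# WORST-CASE DESCENT PATHS IN CENSORED $l_1$ APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct descent method for the censored linear $l_1$ problem, with $m$ observations and $n$ unknowns, reduces a nonconvex piecewise linear function $F$ along a polygonal path. This paper determines how many segments such a path may need to reach a local minimizer, whatever directions and step lengths are used. For fixed $n\ge2$ the worst case is $\Theta(m^n)$ when the censoring points are arbitrary, and $\Theta(m^{n-1})$ when they are all zero. In the main example $F$ has only one local minimizer, and the bound holds for all but a prescribed fraction of the starting points in a cube centred on it.

Consequently Womersley's reduced gradient algorithm takes $\Theta(m^n)$ steps in the worst case, under every pivot rule, if its line search stops at the first local minimum. With a global line search the worst case is at least of order $m^{n-1}$.

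**Key words.** censored $l_1$ approximation, censored LAD estimation, descent path, reduced gradient algorithm, lower bound

**AMS subject classifications.** 90C26, 90C60

## 1. Introduction

Given $y_i,z_i\in\mathbb R$ and $a_i\in\mathbb R^n$, censored $l_1$ approximation seeks a minimizer of

$$F(x)=\sum_{i=1}^m\bigl|y_i-\max(z_i,x^Ta_i)\bigr|. \tag{1.1}$$

The choice $z_i=0$ gives Powell's censored least absolute deviation estimator [10], and $z_i=y_i/2$ gives its truncated counterpart. Other censoring points $z_i$ arise when tests are stopped at different times.

Womersley [13] showed that when the $a_i$ have rank $n$, the minimum is attained at an *interpolation point*, where $n$ linearly independent residuals $r_i(x)=\max(y_i,z_i)-x^Ta_i$ vanish. His reduced gradient algorithm moves among these points until it finds a local minimizer. Related methods are described by Fitzenberger [4] and by Hinz and van de Geer [6]. The termination proof in [13] allows all $\binom mn$ interpolation points to be visited, whereas the iteration counts reported there increase very slowly with $m$. One might therefore hope for a much better guarantee, perhaps from better search directions, or for problems with no nonglobal local minimizer. This paper shows that for monotone methods there is none.

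A *descent path* is a polygonal path along which $F$ is nonincreasing. Let $\Delta(m,n)$ be the least number such that, in every problem (1.1), every point is joined to some local minimizer by a descent path with at most that many segments. Define $\Delta_0(m,n)$ in the same way for problems with all $z_i=0$. For uncensored $l_1$ approximation the corresponding number is 1, by convexity. For $n\ge2$ it will be shown that

$$\Bigl(\frac m{2n+26}-3\Bigr)^n\le\Delta(m,n)\le\Bigl(\frac{em}n\Bigr)^n\qquad(m\ge8n+104), \tag{1.2}$$

$$\Bigl(\frac m{2n}-4\Bigr)^{n-1}\le\Delta_0(m,n)\le2\Bigl(\frac{em}{n-1}\Bigr)^{n-1}\qquad(m\ge10n). \tag{1.3}$$

The bounds (1.2) also hold for truncated problems. The lower bounds remain valid if the error may grow along the path by any factor fixed in advance. They therefore also cover methods that repeatedly minimize a convex majorant touching $F$ at the current point.

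Lower bounds for the simplex method, such as those of Klee and Minty [9], Amenta and Ziegler [1] and Black [3], concern particular pivot rules or families of rules. Bounds as large as (1.2) cannot hold there for all rules, since a linear program always has a monotone edge path of quasipolynomial length (Kalai [8]).

The closest precedents are Nesterov's Chebyshev–Rosenbrock functions. Jarre [7] proved that descent paths for the smooth version need a number of segments exponential in $n$. The piecewise linear version, studied by Gürbüzbalaban and Overton [5], has a valley with $2^{n-1}$ pieces, formed by folding each coordinate onto the next. Rörig, Witte and Ziegler [11] nest zigzags in a similar way to obtain a path with order $m^n$ edges in an arrangement of $m$ hyperplanes in $\mathbb R^n$. Their path turns only $O(m^{n-1})$ times, and their function is convex. The folding device in Lemma 4 is adapted from these constructions. Staircases that share lines occur in work on monotone paths in line arrangements, where Balogh et al. [2] obtain $m^{2-o(1)}$ turns.

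Folding gains one factor of $m$ from each coordinate after the first, so it stops at $m^{n-1}$. The new step here is to use the last coordinate twice. On a fine scale it carries a zigzag with order $m^{n-1}$ turns. On a coarse scale it indexes order $m$ copies of that zigzag, all lying on the same $O(m)$ hyperplanes.

The upper bounds are proved in §2, and §3 collects the tools for the examples. Sections 4 and 5 prove the lower bounds in (1.2) and (1.3). Section 6 applies them to the reduced gradient algorithm.

## 2. Upper bounds

The concave kinks of $F$ lie on the hyperplanes $x^Ta_i=z_i$, so it suffices to count the cells that these determine.

**THEOREM 1.** *Every point is joined to a local minimizer of $F$ by a descent path with at most $\sum_{j=0}^n\binom mj$ segments. If all $z_i=0$, then $2\sum_{j=0}^{n-1}\binom{m-1}j$ segments suffice.*

*Proof.* The two expressions are the classical bounds on the number of cells formed by $m$ hyperplanes, and by $m$ hyperplanes through the origin (see [12]). On each closed cell $F$ is convex, piecewise linear and nonnegative, so it attains a minimum there.

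If $x$ is not a local minimizer, some closed cell containing $x$ contains a lower point. Move straight to a minimizer over that cell. By convexity $F$ is nonincreasing on the way, and the cell cannot be selected again. □

As $\sum_{j\le n}\binom mj\le(em/n)^n$ for $m\ge n$, this gives the upper bounds in (1.2) and (1.3).

## 3. Ridge sums and valleys

Write $s_+=\max(s,0)$. A *ridge sum of size $k$* is a function

$$P(x)=\ell_0(x)+\sum_{j=1}^k\pm\,\ell_j(x)_+,$$

where the $\ell_j$ are affine. Its one-sided directional derivative is denoted by $P'(x;s)$. It has *linear growth* if $P(x)\ge c\|x\|-C$ for some $c>0$ and some $C$.

Say that $P$ *drains* a set $S$ onto $S'\subseteq S$ if $P$ vanishes on $S'$, and every point of $S\setminus S'$ is the start of a segment in $S$ along which $P$ has negative slope. The following exact penalty argument allows a valley to be built in stages.

**LEMMA 1.** *Let the ridge sum $P$ have linear growth and drain $\mathbb R^n$ onto $S$. Then $P>0$ outside $S$, and $S$ is the set of its local minimizers. If the ridge sum $Q$ drains $S$ onto $S'$, then for all small $\varepsilon>0$ the function $P+\varepsilon Q$ has linear growth and drains $\mathbb R^n$ onto $S'$.*

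*Proof.* The function $P$ attains its minimum, and no point outside $S$ is a local minimizer. This gives the first assertion.

The function $P'(x;\cdot)$ depends only on the signs of the $\ell_j(x)$, so there are finitely many such functions. Hence there is a $\kappa>0$ such that each $x\notin S$ has a unit vector $s$ with $P'(x;s)\le-\kappa$. As $Q$ is Lipschitz, adding a small multiple of it preserves these descent directions and the linear growth. At a point of $S\setminus S'$, use the segment supplied by $Q$, on which $P$ vanishes. □

Let $\gamma$ be a simple polygonal arc. Call its maximal straight segments *links*, and let $U_\eta$ be its open $\eta$-neighbourhood.

**LEMMA 2.** *The following holds for all small $\eta>0$. If the part of $\gamma$ between two points $p,q\in\gamma$ contains $k$ whole links, then every polygonal path in $U_\eta$ from within $\eta$ of $p$ to within $\eta$ of $q$ has at least $k$ segments.*

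*Proof.* Let $c_i$ be the midpoint of the $i$th link. For $i\ne j$ the segment $[c_i,c_j]$ is not contained in $\gamma$. Choose $\rho>0$ so small that each such segment has a point farther than $3\rho$ from $\gamma$, and that the ball of radius $\rho$ about $c_i$ meets $\gamma$ only in the interior of the $i$th link. Removing this open ball from $\gamma$ leaves two disjoint compact arcs. Let $\eta<\rho$ be less than half the distance between them, for every $i$.

A point of $U_\eta$ farther than $2\rho$ from $c_i$ is within $\eta$ of exactly one of these two arcs. So if the $i$th link lies between $p$ and $q$, the path, being connected, must come within $2\rho$ of $c_i$. No single segment can do so for two different midpoints, as it would then contain a point farther than $\rho$ from $\gamma$. □

To apply the lemma, let $\Pi$ be a ridge sum of linear growth that drains $\mathbb R^n$ onto $\gamma$, and let $D$ be any ridge sum. Outside $U_\eta$ the ratio $\Pi(x)/(1+\|x\|)$ is bounded away from zero, while $D(x)/(1+\|x\|)$ is bounded. Thus there is a $c_\eta>0$ such that

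$$\Pi+\varepsilon D\ge c_\eta\quad\text{outside }U_\eta,\quad\text{for all small }\varepsilon>0. \tag{3.1}$$

**LEMMA 3.** *Let $f$ be a ridge sum of size $k$ with linear growth and only one local minimizer $x^*$, and let $B$ be a ball. There is a problem (1.1) with $m=k+1$ and $y_i\ge z_i$ whose only local minimizer is $x^*$, and for which $F-c\ge f$ for some constant $c$, with equality on $B$.*

*Proof.* An observation with $x^Ta-z=\ell(x)$ and $y-z=Y\ge0$ contributes

$$|Y-\ell_+|=Y-\ell_++2(\ell-Y)_+. \tag{3.2}$$

Take $Y=0$ for each term $+(\ell_j)_+$, and a large $Y$ for each term $-(\ell_j)_+$. For the affine part use one more observation, contributing $(\ell_0+Y)_+=Y+\ell_0+(-\ell_0-Y)_+$. Then $F=c+f+g$, where $g$ is convex and nonnegative, and vanishes on any given ball once $Y$ is large enough.

For each $x$ one has $f'(x;-x)=b-f(x)$, where $b$ is the constant term of one of the finitely many affine pieces of $f$. This is negative outside some ball $B_0$ about the origin. Choose $Y$ so that $g$ vanishes on a neighbourhood of $B\cup B_0$. By convexity $g'(x;-x)\le0$, so $F$ has no local minimizer outside $B_0$. Inside $B_0$ its local minimizers are those of $f$. □

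From now on $N\ge3$ is odd. Let $\phi_b(s)$ be the distance from $s$ to $2b\mathbb Z$, and write $\phi=\phi_1$. For $k=0,\dots,N-1$ put

$$\omega_k(s)=s-kb\quad(k\text{ even}),\qquad\omega_k(s)=(k+1)b-s\quad(k\text{ odd}),$$

so that $\phi_b=\omega_k$ on $[kb,(k+1)b]$.

**LEMMA 4.** *There is a convex piecewise linear function $V$, with kinks only at $b,2b,\dots,(N-1)b$, such that*

$$\Psi_b(s,w)=\sum_{k=0}^{N-1}|w-\omega_k(s)|-V(s)$$

*has the following property. For each $s\in[0,Nb]$ it is convex and nonnegative in $w$, and vanishes exactly at $w=\phi_b(s)$. It is a ridge sum of size $2N-1$.*

*Proof.* Let $s\in[kb,(k+1)b]$. Then $\omega_i(s)\ge b$ for even $i<k$ and for odd $i>k$, and there are $(N-1)/2$ such indices. For the other $(N-1)/2$ indices $i\ne k$ one has $\omega_i(s)\le0$. Hence $\omega_k(s)\in[0,b]$ is the median of the $N$ values, and is the unique minimizer of the sum over $w$.

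The minimum value is the sum of the first group less the sum of the second, so it is affine on this interval. It is convex on $[0,Nb]$, being a partial minimum of a convex function. Let $V$ be this minimum value, extended affinely at both ends. □

Put $M_j=N^{n-j}$ and $M=M_1=N^{n-1}$. The $j$th *fold* is the function $\Psi_{M_{j+1}}(x_j,x_{j+1})$. For $0\le x_j\le M_j$ it vanishes exactly when

$$x_{j+1}=\phi_{M_{j+1}}(x_j). \tag{3.3}$$

This equation implies $0\le x_{j+1}\le M_{j+1}$. It also implies $x_{j+1}\equiv\pm x_j\pmod 2$, so that $\phi(x_{j+1})=\phi(x_j)$.

Two more sources of ridge sums are needed. A *chord* of a plane strip is a segment joining its two sides.

**LEMMA 5.** (a) *Let a strip be cut by $k$ chords that meet only on its sides. A continuous function that is affine on each piece agrees on the strip with a ridge sum of size $k$.*

(b) *Let $\chi$ be the piecewise linear interpolant of $s^2$ at the integers. Then*

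$$|\phi(w)-\phi(t)|=2\chi\Bigl(\frac{w+t}2\Bigr)+2\chi\Bigl(\frac{w-t}2\Bigr)-\chi(w)-\chi(t). \tag{3.4}$$

*Proof.* (a) The pieces are linearly ordered, and the line of each chord separates the earlier pieces from the later ones. The affine functions on the two sides of a chord differ by a function vanishing on that line. So each chord adds one term $\pm\ell_+$.

(b) The right side is unchanged when $\chi(s)$ is replaced by $\chi(s)-s^2$, which is even and has period 1. Thus both sides are even and have period 2 in each variable. On $[0,1]^2$ both equal $|w-t|$. □

## 4. Arbitrary censoring points

The main result can now be stated.

**THEOREM 2.** *Let $n\ge2$, let $N\ge3$ be odd, and let $0<\delta<1$ and $H\ge1$. There is a problem (1.1) with $y_i\ge z_i$ and $m\le(2n+26)(N+1)$ that has the following properties, where $E(x)=F(x)-F(0)$.*

(1) *The origin is the only local minimizer of $F$.*

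(2) *Let $x^0\in[-1,1]^n$ satisfy $|x^0_n|\ge\delta$, and let $0\le\lambda\le\frac12$. Every polygonal path that starts at $x^0$, satisfies $E\le HE(x^0)$ throughout, and ends at a point where $E\le\lambda E(x^0)$ has at least $(1-\lambda)N^n$ segments.*

*Proof.* Put $K=N+1$ and $R=3K/\delta$, and write $u=x_1$, $t=x_n$. The space is drained onto the origin in five stages.

(i) *The box.* The sum of the $2n$ constraint violations drains $\mathbb R^n$ onto the box

$$0\le x_j\le M_j\quad(j<n),\qquad|t|\le R,$$

and has linear growth.

(ii) *The sheet.* Apply the folds $j=1,\dots,n-2$ in turn. By Lemma 4, the $j$th fold is reduced by moving $x_{j+1}$ towards the value (3.3). This stays in the box and preserves the earlier equations.

The resulting set, called the sheet, is the graph of a piecewise linear map on the rectangle $0\le u\le M$, $|t|\le R$. A segment in the rectangle lifts to a polygonal path in the sheet, so descent may be checked in the coordinates $(u,t)$. On the sheet $0\le x_{n-1}\le N$ and $\phi(x_{n-1})=\phi(u)$. The side $u=0$ lies on the $x_n$-axis.

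(iii) *Rows and gates.* Call the $2K$ intervals

$$3k-1\le|t|\le3k,\qquad k=1,\dots,K,$$

*rows*, and call the components of their complement in $\mathbb R$ *gaps*. The same names are used for the corresponding parts of the sheet. The endpoints of any one gap have the same parity. Put $\sigma=0$ for that gap if they are even, and $\sigma=M$ if they are odd. The segment $u=\sigma$ across the gap is its *gate*. As $M$ is odd,

$$\phi(\sigma)=\phi(t)\quad\text{wherever a gate meets a row}. \tag{4.1}$$

Successive gates lie on opposite sides of the rectangle. As $K$ is even, the middle gate and the two outer gates have $\sigma=0$.

Let $P(u,t)=0$ on the rows. On each gap let

$$P(u,t)=\min\bigl\{|u-\sigma|/M,\ d(t)\bigr\},$$

where $d(t)$ is the distance to the nearest row. Every gap has length at least 2, so Lemma 5(a) applies to the strip $0\le u\le M$, with two horizontal and two slanting chords for each row. Thus $P$ is given by a ridge sum of size $8K$.

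If $P(u,t)>0$ and $t'$ is a nearest row endpoint, then $P$ decreases linearly to zero along the segment from $(u,t)$ to $(\sigma,t')$. So $P$ drains the sheet onto the union of the rows and gates.

(iv) *The valley.* By (3.4), the function $|\phi(w)-\phi(t)|$ agrees on $[0,N]\times[-3K,3K]$ with a ridge sum $G(w,t)$. This has $6K+N-1$ kinks on lines $w\pm t\in2\mathbb Z$ and $N-1$ kinks on lines $w\in\mathbb Z$. Its other kinks are at integer values of $t$ in $[-3K,3K]$.

Let $\psi(t)=0$ on the rows. On a gap let $\psi(t)$ be the value of $G(x_{n-1},t)$ on the line of its gate. By (4.1), $\psi$ is continuous. Its kinks lie among the integers in $[-3K,3K]$ and the $N-1$ even integers with $3K<|t|<3K+N$. Hence

$$Q(x)=G(x_{n-1},t)-\psi(t)$$

is a ridge sum of size at most $12K+3N-2$.

The function $Q$ vanishes on the gates and equals $|\phi(u)-\phi(t)|$ on the rows. Since $\phi$ maps each row isometrically onto $[0,1]$, moving $t$ within the row reduces $Q$ to zero. Thus $Q$ drains the rows and gates onto a set $\gamma$, consisting of the gates and one zigzag $\phi(t)=\phi(u)$ in each row.

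By (4.1), $\gamma$ is a simple polygonal arc. Each zigzag has $M$ links, because the folds are affine between integer values of $u$, and $t$ reverses direction at each such value. For example, when $n=2$ and $N=3$ the upper half of $\gamma$ begins

$$(0,0),\ (0,2),\ (1,3),\ (2,2),\ (3,3),\ (3,5),\ (2,6),\ (1,5),\ (0,6),\ (0,8),\ \dots$$

By repeated use of Lemma 1, a positive combination $\Pi$ of the functions in (i)–(iv) has linear growth and drains $\mathbb R^n$ onto $\gamma$.

(v) *The slope of the valley.* On the two rows with index $k$ define

$$D(u,t)=(k-1)(M+1)+1+\begin{cases}u,&k\text{ odd},\\ M-u,&k\text{ even}.\end{cases}$$

On the middle gap put $D=u+|t|/2$. On the outer gaps put $D=D(u,3K)+(|t|-3K)/(R-3K)$. Cut every other gap by a diagonal, and interpolate affinely on the two triangles. By Lemma 5(a), $D$ is given by a ridge sum of size $6K-1$.

Let $L=K(M+1)$. Along either half of $\gamma$, the function $D$ rises from 0 at the origin to 1 at the end of the middle gate. It then rises by exactly 1 along each link, ending with a rise from $L$ to $L+1$ along the outer gate. So $D$ drains $\gamma$ onto the origin.

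For small $\varepsilon>0$, Lemma 1 shows that the origin is the only local minimizer of $f=\Pi+\varepsilon D$, and $f(0)=0$. The size of $f$ is at most

$$2n+(n-2)(2N-1)+8K+(12K+3N-2)+(6K-1)=(2n+25)N+n+25.$$

It remains to fix the constants. Choose $\eta$ as in Lemma 2, and so small that $D$ varies by at most 1 over any distance $\eta$. Next choose $\varepsilon$ so that, in addition, (3.1) holds and $H\varepsilon(L+2)<c_\eta$. On the outer gates $f\le\varepsilon(L+1)$. So for small $\beta>0$, every point of

$$X=\{x:\ |x_j|\le\beta\ \ (j<n),\ \ \delta R\le|x_n|\le R\}$$

is within $\eta$ of an outer gate and has $f\le\varepsilon(L+2)$. Apply Lemma 3 with a ball containing $X$ and the origin. This gives (1) and the bound on $m$. It also gives $E\ge f$, with equality on $X$.

Consider a path as in (2), from $x^0\in X$ to $x^1$. Along it $f\le E<c_\eta$, so it stays in $U_\eta$. As $\Pi\ge0$,

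$$\varepsilon D(x^1)\le E(x^1)\le\lambda\varepsilon(L+2).$$

Thus $x^1$ is within $\eta$ of a point $q\in\gamma$ with $D(q)\le\lambda(L+2)+1$. The number of whole links between either outer gate and $q$ is at least

$$L-\lambda(L+2)-2=(1-\lambda)(L+2)-4\ge(1-\lambda)N^n,$$

since $L+2=N^n+M+N+3\ge N^n+9$ and $\lambda\le\frac12$. By Lemma 2 the path has at least this many segments.

Finally, replace the variables by $x_j/\beta$ for $j<n$, and by $x_n/R$. This preserves the form (1.1) and takes $X$ onto the set of starting points in (2). □

Taking $H=1$, $\lambda=0$ and the largest admissible odd $N$ gives the lower bound in (1.2). Any surplus in $m$ is absorbed by splitting an observation into two halves, which does not change $F$.

**COROLLARY 1.** *The bounds (1.2) also hold when only truncated problems, with $z_i=y_i/2>0$, are allowed.*

*Proof.* Take $f$ as above, and a ball $B$ containing $\overline{U_\eta}$ in its interior. Move the origin to a distant point $o$, and put $\xi=x-o$. For a generic direction of $o$, each of finitely many given nonconstant affine functions has, after a possible change of sign, the form $\ell=\xi^Ta-Y$ with $|\ell|<Y/4$ on $B$.

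The truncated observations with this $a$ and with $y=Y/2,\ Y,\ 3Y/2,\ 2Y$ contribute on $B$

$$Y/2+\ell,\qquad|\ell|,\qquad Y/2-\ell,\qquad Y-\ell_+$$

respectively. Positive multiples of the second and fourth supply the kinks of $f$. The affine remainder is one of finitely many functions, depending on the signs chosen, and is supplied by the first or third.

So $F-f$ is constant on $B$, with no more observations than before. By (3.1) a descent path from $X$ cannot leave $U_\eta$. This set contains just one local minimizer, so the count in Theorem 2 applies. □

## 5. Censoring at zero

When all $z_i=0$, the concave kinks must pass through one point. A single folded zigzag has all its concave kinks parallel to the last axis, and a projective transformation makes them concurrent.

An *edge* at an interpolation point is a direction along which $n-1$ independent residuals remain zero.

**THEOREM 3.** *Let $n\ge2$, let $N\ge3$ be odd, and let $H\ge1$ and $M=N^{n-1}$. There is a problem (1.1) with $z_i=0$, $y_i\ge0$ and $m\le2n(N+2)$, together with points $v_0,\dots,v_M$, such that the following hold, where $E=F-F(v_M)$.*

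(1) *The only local minimizer of $F$ is $v_M$.*

(2) *Every polygonal path from $v_0$ to $v_M$ on which $E\le HE(v_0)$ has at least $M$ segments.*

(3) *Exactly $n$ residuals vanish at each $v_k$, and they are independent. For $k<M$, one edge at $v_k$ leads to $v_{k+1}$, with $F$ strictly decreasing on the way, and all other edges have positive slope. Moreover $v_{k+1}$ is the unique global minimizer of $F$ on the line through $v_k$ and $v_{k+1}$.*

*Proof.* Put $\theta=1/(4M)$, $h(x)=1+\theta x_n$ and $\tilde x=x/h(x)$. For an affine function $\ell(x)=b+d^Tx$ let $\hat\ell(x)=bh(x)+d^Tx$. For a ridge sum $P$, let $\hat P$ be obtained by treating each of its affine functions in this way. Then $\hat P(x)=h(x)P(\tilde x)$ wherever $h>0$. At the point $o=-e_n/\theta$,

$$\hat\ell(o)=-4Md_n. \tag{5.1}$$

Apply this transformation to the following functions, in order:

- the sum of the violations of $|x_j|\le2M_j$, for $j=1,\dots,n$;
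- the function $(-x_1)_++(x_1-M)_+$;
- the folds $j=1,\dots,n-1$.

The first transformed function is convex, has linear growth, and drains $\mathbb R^n$ onto the polytope $|x_j|\le2M_jh(x)$. On this polytope $h>0$, and $x\mapsto\tilde x$ maps it onto the box, preserving segments.

Each later function is reduced to zero by moving one coordinate of $\tilde x$: the first coordinate for the second function, and coordinate $j+1$ for the $j$th fold. The function is convex along this segment, because $hV(\tilde x_j)$ is affine when $\tilde x_j$ is fixed. The earlier functions remain zero along it.

By Lemma 1, a positive combination $\Pi$ therefore has linear growth and drains $\mathbb R^n$ onto the arc $\gamma$ on which $0\le\tilde x_1\le M$ and $\tilde x$ satisfies (3.3) for all $j<n$.

Let $v_k$ be the point of $\gamma$ with $\tilde x_1=k$. The links of $\gamma$ are the $M$ segments $[v_k,v_{k+1}]$. Along each of them $x_n$ passes from one of its extreme values on $\gamma$ to the other, so the line through a link meets $\gamma$ only in that link.

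The first coordinate of $v_k$ is $k/(1-\theta\phi(k))$, which increases with $k$ because $\theta M<1$. So the affine function $D(x)=(v_M)_1-x_1$ drains $\gamma$ onto $v_M$. For small $\varepsilon$, the function $f=\Pi+\varepsilon D$ has properties (1) and (2), by Lemmas 1 and 2 and (3.1).

Next count the convex kinks through $v_k$. For $0<k<M$, let $j$ be the least index for which $\tilde x_j$ is a multiple of $M_{j+1}$. Then $0<\tilde x_j<M_j$, and exactly two of the lines $w=\omega_i(s)$ of the $j$th fold pass through the point. Each earlier fold contributes one line. Each later fold is at an end of its range, and also contributes one. At $v_0$ and $v_M$ every fold contributes one line, and there is also the hyperplane $\tilde x_1=0$ or $\tilde x_1=M$. In every case there are $n$ hyperplanes, and they determine the point uniquely.

Along an edge that does not follow $\gamma$, the slope of $\Pi$ is positive. On the line through a link, $\Pi$ is at least a positive multiple of the distance from the link. Only finitely many edges and links are involved, so for small $\varepsilon$ the assertions about slopes and lines in (3) hold for $f$.

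It remains to express $f$ in the form (1.1), in the variable $\xi=x-o$ and with $z_i=0$. By (5.1), every term whose original does not involve $x_n$ has its kink through $\xi=0$, and is represented as in (3.2). This includes all the negative terms.

The other $N+2$ terms are, up to affine functions and positive factors, of the form

$$|\hat\ell|=|y-\xi^Ta|=|y-(\xi^Ta)_+|+(-\xi^Ta)_+,\qquad y=4M.$$

Each needs two observations. On $\gamma$ one has $|\hat\ell|\le2N<4M$, so the residual of the second observation does not vanish there.

Write the linear part of the affine remainder as $(d+Ce_n)^T\xi-C\xi_n$. Since $\xi_n>0$ on $\gamma$, neither summand vanishes there if $C$ is large. Each summand $\ell=\ell_+-(-\ell)_+$ needs two observations. The total is

$$m\le(2n-1)N+n+9\le2n(N+2).$$

Finally take $Y$ in (3.2) large. Then no further residual vanishes on $\gamma$. The proof of Lemma 3 shows that $F-c\ge f$, with equality near $\gamma$, and that there is no new local minimizer. Properties (1)–(3) therefore hold for $F$. □

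Taking the largest admissible odd $N$ gives the lower bound in (1.3).

## 6. The reduced gradient algorithm

Once its active set is complete, the algorithm of [13] selects an edge at an interpolation point and searches along it. Here a *pivot rule* is any method of selecting an edge with negative slope, and only steps of positive length are counted. Such an edge exists at every interpolation point $x$ that is not a local minimizer. Indeed $F'(x;\cdot)$ is concave on each of the pointed cones determined by the vanishing residuals, so if it is negative in a cone it is negative on an extreme ray.

Three line searches are considered.

- (A) Stop at the first local minimum along the half-line.
- (B) Find the global minimum over the half-line.
- (C) Find the global minimum over the whole line.

Search (B) is Step 5 of the algorithm in [13]. Search (A) is the monotone form of the cheaper local search suggested there. In each case the search can be ended at an interpolation point, since the slope of $F$ increases only where a residual vanishes.

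**COROLLARY 2.** *Fix $n\ge2$ and any pivot rule. The worst-case number of steps from an interpolation point to a local minimizer is $\Theta(m^n)$ with search* (A) *and $\Theta(m^{n-1})$ with search* (C)*. With search* (B) *it is $\Omega(m^{n-1})$ and $O(m^n)$. All the lower bounds hold on problems with only one local minimizer.*

*Proof.* Each step reduces $F$, so none of the at most $\binom mn$ interpolation points is repeated. With (C), none of the at most $\binom m{n-1}$ lines is searched twice.

With (A) the iterates trace a descent path. Apply Theorem 2, starting at an end of $\gamma$. This is an interpolation point, because $n$ sides of the box meet there.

With (B) or (C), apply Theorem 3(3). Starting from $v_0$, the iterates must be $v_1,\dots,v_M$. □

The initial phase of the algorithm, which searches along coordinate directions, does not avoid the example of Theorem 3. Near $v_0$, the function $F$ is a sum of functions of the $n$ vanishing residuals taken separately. Make a linear change of variables so that the edges at $v_0$ are the coordinate directions. Scale them so that the slope along the first link has the smallest magnitude, and start close to $v_0$, on the side $x_1>0$, with no residual zero.

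The other $n-1$ coordinate lines through $v_0$ lie in the original hyperplane $x_1=0$, on which $v_0$ is the unique minimizer. By linear growth, searches along nearby parallel lines also end near $v_0$. Hence the first $n-1$ iterations of [13] each set one of these residuals to zero, and the next reaches $v_1$. The published algorithm thus takes $N^{n-1}+n-1$ nondegenerate iterations from an open set of starting points.

The exact order for search (B) is not determined here. Theorem 2 does not apply to it, because a global search can jump between the rows of that example. The examples are also not in general position and may be badly scaled, so they do not conflict with the small iteration counts observed on random data in [13].

## REFERENCES

[1] N. AMENTA AND G. M. ZIEGLER, *Deformed products and maximal shadows of polytopes*, in Advances in Discrete and Computational Geometry, Contemp. Math. 223, American Mathematical Society, 1999, pp. 57–90.

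[2] J. BALOGH, O. REGEV, C. SMYTH, W. STEIGER AND M. SZEGEDY, *Long monotone paths in line arrangements*, Discrete Comput. Geom., 32 (2004), pp. 167–176.

[3] A. E. BLACK, *Exponential lower bounds for many pivot rules for the simplex method*, arXiv:2403.04886, 2024.

[4] B. FITZENBERGER, *A guide to censored quantile regressions*, in Handbook of Statistics 15, North-Holland, 1997, pp. 405–437.

[5] M. GÜRBÜZBALABAN AND M. L. OVERTON, *On Nesterov's nonsmooth Chebyshev–Rosenbrock functions*, Nonlinear Anal., 75 (2012), pp. 1282–1289.

[6] P. HINZ AND S. VAN DE GEER, *Deep ReLU programming*, arXiv:2011.14895, 2020.

[7] F. JARRE, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw., 28 (2013), pp. 478–484.

[8] G. KALAI, *Upper bounds for the diameter and height of graphs of convex polyhedra*, Discrete Comput. Geom., 8 (1992), pp. 363–372.

[9] V. KLEE AND G. J. MINTY, *How good is the simplex algorithm?*, in Inequalities III, O. Shisha, ed., Academic Press, 1972, pp. 159–175.

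[10] J. L. POWELL, *Least absolute deviations estimation for the censored regression model*, J. Econometrics, 25 (1984), pp. 303–325.

[11] T. RÖRIG, N. WITTE AND G. M. ZIEGLER, *Zonotopes with large 2D-cuts*, Discrete Comput. Geom., 42 (2009), pp. 527–541.

[12] R. O. WINDER, *Partitions of N-space by hyperplanes*, SIAM J. Appl. Math., 14 (1966), pp. 811–818.

[13] R. S. WOMERSLEY, *Censored discrete linear $l_1$ approximation*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 112–122.
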